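\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\NLL}{\mathrm{NLL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pa}{pa}

\title{Maximum Likelihood Estimation of Toeplitz Covariances Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a Toeplitz covariance by Gaussian maximum likelihood is a nonconvex problem that has been treated by local methods for four decades. Recent landscape results show that such methods succeed when the sample covariance is close to the true covariance, but the complexity of the general problem has remained open. We prove that it is NP-hard, even to approximate. In dimension $P$, for every $\delta>0$, it is NP-hard to minimize the negative log-likelihood within an additive error $P^{1-\delta}$. This holds for real integer data of polynomial magnitude whose sample covariance has condition number at most $P^\delta$. The exponent is optimal, because a multiple of the identity has error at most $\delta P\log P$ on the same inputs. Under the exponential time hypothesis, $P^\delta$ can be replaced by a power of $\log P$. We also prove that deciding whether the maximum likelihood estimate exists is coNP-hard, and that the objective can have $2^{\lfloor P/4\rfloor}-1$ arbitrarily poor local minima. All of these minima survive in the Carath\'eodory parameterization, however many atoms are used.
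\end{abstract}

\section{Introduction}

The covariance of a stationary time series, or of uncorrelated sources observed by a uniform linear array, is a Toeplitz matrix. Its maximum likelihood estimate (MLE) has been studied since the work of Anderson \cite{anderson} and of Burg, Luenberger and Wenger \cite{burg}. The feasible set is a convex cone with only $2P-1$ real dimensions, but the objective is not convex.

Many algorithms have been designed for this problem. They include expectation-maximization \cite{miller}, majorization-minimization \cite{atom}, a Newton-type method \cite{cederberg}, and optimization over the Gohberg--Semencul parameters \cite{boeck}. None is known to reach the global optimum on every input.

The known global guarantees require good data. Zwiernik, Uhler and Richards \cite{zur} showed that in linear covariance models, suitably initialized local search finds the MLE with high probability once the sample size is a large enough multiple of the dimension. Busbib and Wiesel \cite{bw} studied the Carath\'eodory parameterization by amplitudes and frequencies. They proved that it creates no new stationary points, and that gradient descent converges to the MLE when the whitened sample covariance is within Frobenius distance $1/4$ of the identity. They left open the landscape outside this neighborhood. On the negative side, Sturmfels, Timme and Zwiernik \cite{stz} found a real $3\times3$ example with two local optima. Such an example does not exclude an efficient global algorithm, whether based on a convex reformulation or on overparameterization.

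We show that no such algorithm exists unless $\mathsf P=\mathsf{NP}$. Hardness of maximum likelihood is known for other models, such as Gaussian mixtures \cite{tosh}, but we know of no earlier hardness result for Toeplitz covariances. The difficulty is that the model is fixed. There is one feasible set in each dimension, so a combinatorial problem must be encoded in the data alone.

Our reduction rests on two descriptions of Toeplitz matrices in a rescaled Fourier basis. First, every four indices of the inverse satisfy a quadratic identity. This is a form of the classical displacement-rank structure \cite{kkm,heinig}. At suitably spaced frequencies it forces certain $2\times2$ minors, the tetrads of factor analysis, to nearly vanish. Second, Toeplitz matrices can approximate matrices supported on a shallow tree. We construct data for which the lower bound from the first description meets the upper bound from the second exactly when a given formula is satisfiable.

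Our contributions are the following:
\begin{itemize}
\item \textbf{Hardness of approximation.}
Minimizing the negative log-likelihood within $P^{1-\delta}$ is strongly NP-hard, for Hermitian and for real symmetric Toeplitz matrices, even when the sample covariance has condition number at most $P^\delta$ (Theorem~\ref{thm:main}).

\item \textbf{Hardness of existence.}
Fuhrmann and Miller \cite{fuhrmann} showed that the MLE can fail to exist for singular sample covariances. We prove that deciding whether it exists is coNP-hard (Theorem~\ref{thm:exist}).

\item \textbf{Limits of overparameterization.}
Without any complexity assumption, there can be exponentially many arbitrarily poor local minima, for every number of atoms $K\ge P$ (Theorem~\ref{thm:minima}).
\end{itemize}

\subsection*{Notation}

Vectors are bold lowercase letters and matrices are bold uppercase letters. The imaginary unit is $\iu$. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|\vct y\|_{\mtx A}^2=\vct y^\top\mtx A\vct y$. The ratio of the largest to the smallest eigenvalue is $\kappa(\cdot)$, and $\preceq$ is the Loewner order. Constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to the limit in which the instance size $m$ grows, uniformly in everything else.

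\section{Problem Formulation}

\subsection{The Likelihood and Its Approximation}

Let $\cT$ be the cone of $P\times P$ Hermitian positive definite Toeplitz matrices, and let $\cT_{\R}$ be its real part. Given samples $\vct x_1,\ldots,\vct x_M$ with sample covariance $\mtx S=\frac1M\sum_l\vct x_l\vct x_l^{\mathrm H}$, put
\begin{equation}
\NLL(\mtx C)=\tr(\mtx S\mtx C^{-1})+\log\det\mtx C,
\qquad
\OPT=\inf_{\mtx C\in\cT}\NLL(\mtx C).
\end{equation}
A change of units shifts the negative log-likelihood (NLL) by a constant, so we measure accuracy additively.

For $p\times p$ positive definite matrices $\mtx\Sigma$ and $\mtx Y$, define
\begin{equation}
F_{\mtx\Sigma}(\mtx Y)=\tr(\mtx\Sigma\mtx Y)-\log\det\mtx Y-p,
\end{equation}
so that $\NLL(\mtx C)=F_{\mtx S}(\mtx C^{-1})+P$ when $\mtx S\succ0$. This function has compact sublevel sets, and
\begin{equation}
F_{\mtx\Sigma}(\mtx Y)\ge\log\det\mtx\Sigma .
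\label{eq:free}
\end{equation}
If $\mtx\Sigma$ is block diagonal with blocks $\mtx\Sigma_l$, and $\mtx Y_l$ are the corresponding diagonal blocks of $\mtx Y$, then Fischer's inequality $\det\mtx Y\le\prod_l\det\mtx Y_l$ gives
\begin{equation}
F_{\mtx\Sigma}(\mtx Y)\ge\sum_lF_{\mtx\Sigma_l}(\mtx Y_l).
\label{eq:fischer}
\end{equation}
By \eqref{eq:free}, the white-noise estimate satisfies
\begin{equation}
\NLL\Bigl(\frac{\tr\mtx S}{P}\mtx I\Bigr)-\OPT\le P\log\frac{\tr\mtx S}{P}-\log\det\mtx S\le P\log\kappa(\mtx S).
\label{eq:trivial}
\end{equation}

\subsection{Carath\'eodory Parameterization}

Let $\vct v(\omega)=(1,e^{\iu\omega},\ldots,e^{\iu(P-1)\omega})^\top$, and call $\vct v(\omega)\vct v(\omega)^{\mathrm H}$ an atom. Any $2P-1$ distinct atoms form a basis of the real space of Hermitian Toeplitz matrices. By the Carath\'eodory--Fej\'er theorem, a singular positive semidefinite Toeplitz matrix is a positive combination of at most $P-1$ atoms. Consequently, every matrix in $\cT$ is a positive combination of $P$ atoms \cite[Sec.~II-B]{bw}. The objective studied in \cite{bw} is
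\begin{equation}
L(\vct a,\vct\omega)=\NLL\Bigl(\sum_{k=1}^Ka_k\vct v(\omega_k)\vct v(\omega_k)^{\mathrm H}\Bigr),\qquad a_k>0,\quad K\ge P.
\end{equation}

\subsection{Covariances Supported on a Tree}\label{sec:tree}

Consider a tree with root $o$ and parent map $\pa$. Given pivots $d_i>0$ and real slopes $t_i$, define a symmetric matrix $\mtx T\succ0$ by
\begin{equation}
\vct z^\top\mtx T\vct z=d_oz_o^2+\sum_{i\ne o}d_i\bigl(z_i-t_iz_{\pa(i)}\bigr)^2 .
\end{equation}
Its off-diagonal entries vanish except on the edges, where $T_{i,\pa(i)}=-d_it_i$. Eliminating leaves one at a time shows that pivots and slopes are continuous coordinates for all real positive definite matrices with this support.

Let $\vct u_i$ be the vector that equals $1$ at $i$, equals the product of the slopes along the path from $i$ at each descendant of $i$, and vanishes elsewhere. Then $\mtx T^{-1}=\sum_i\vct u_i\vct u_i^\top/d_i$ and $\det\mtx T=\prod_id_i$. Hence
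\begin{equation}
F_{\mtx\Sigma}(\mtx T^{-1})=\sum_i\Bigl(\frac{\vct u_i^\top\mtx\Sigma\vct u_i}{d_i}+\log d_i-1\Bigr)\ge\sum_i\log\bigl(\vct u_i^\top\mtx\Sigma\vct u_i\bigr),
\label{eq:tree}
\end{equation}
with equality when $d_i=\vct u_i^\top\mtx\Sigma\vct u_i$ for all $i$.

\section{Hardness of Approximating the Maximum Likelihood}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. Consider inputs of $M=P$ real samples with integer entries of magnitude at most $P^3$ and with $\kappa(\mtx S)\le P^\delta$. On these inputs it is NP-hard to compute a matrix $\mtx C\in\cT$ with
\[
\NLL(\mtx C)\le\OPT+P^{1-\delta},
\]
and it is NP-hard to estimate $\OPT$ within $P^{1-\delta}$.

Under the exponential time hypothesis (ETH), neither task has a polynomial-time algorithm even if $\kappa(\mtx S)\le(\log_2P)^{1200}$ and the allowed error is $P/(\log_2P)^{1200}$. All statements also hold with $\cT_\R$ in place of $\cT$.
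\end{theorem}

We reduce from positive one-in-three satisfiability. An instance has $n\ge1$ Boolean variables and a list of clauses, each consisting of three distinct variables. It is \emph{satisfiable} if some assignment makes exactly one variable true in each clause. Its \emph{size} $m$ is $2n$ plus the number of clauses. The problem is NP-complete \cite{schaefer}. The standard reduction from 3-SAT has linear size, so ETH and the sparsification lemma exclude running time $2^{o(m)}$ \cite{ipz}. By adding unused variables, we may assume that $m$ exceeds any given constant.

\begin{proposition}\label{prop:red}
Given an instance of sufficiently large size $m$ and an odd $P$ with $m^{600}\le P\le2^m$, one can compute in time polynomial in $P$ an integer $N_*$ and $P$ samples in $\mathbb Z^P$, with entries of magnitude at most $P^3$ and $\kappa(\mtx S)\le m^{600}$, such that:
\begin{enumerate}
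\item if the instance is satisfiable, then $\NLL(\mtx C)\le N_*$ for some $\mtx C\in\cT_\R$;
\item otherwise, $\NLL(\mtx C)\ge N_*+3P/m^{600}$ for all $\mtx C\in\cT$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An estimate of the optimum within $P/m^{600}$ distinguishes the two cases, over $\cT$ and over $\cT_\R$. So does a matrix with this error, since its NLL can be approximated in polynomial time. For the first claim, take the least odd $P\ge m^{600/\delta}$. For the second, take $P=2^{\lceil\sqrt m\rceil}+1$. Then $m^{600}\le(\log_2P)^{1200}$, and a polynomial-time algorithm would decide satisfiability in time $2^{O(\sqrt m)}$.
\end{proof}

By \eqref{eq:trivial}, the exponent $1-\delta$ cannot be replaced by any exponent above $1$. The white-noise estimate is the starting point of the algorithm in \cite{bw}. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time method improves its worst-case guarantee by a power of $P$.

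To prove Proposition~\ref{prop:red}, we first encode the instance in a matrix $\mtx\Sigma$ of order $O(m)$. We then place many copies of $\mtx\Sigma$ at well-separated Fourier frequencies.

\subsection{Encoding an Instance in a Small Covariance}

Let $\vct\xi=(\xi_0,\ldots,\xi_n)$. Define $m$ pairs of linear forms $(\nu_e,\mu_e)$, indexed by $e=1,\ldots,m$. Each variable $i$ contributes the pairs $(\xi_i,\xi_0)$ and $(\xi_0,\xi_i)$. Each clause $\{i,j,l\}$ contributes $(\xi_0+\xi_i+\xi_j+\xi_l,\ \xi_0)$. For $\vct\xi$ with nonzero entries, put
\begin{equation}
\Phi(\vct\xi)=\sum_{e=1}^m\bigl(\nu_e(\vct\xi)/\mu_e(\vct\xi)\bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:phi}
If the instance is satisfiable, then $\Phi(\vct\xi)=2n$ for some $\vct\xi\in\{\pm1\}^{n+1}$ with $\xi_0=1$. Otherwise $\Phi\ge2n+1$ everywhere.
\end{lemma}

\begin{proof}
By homogeneity we may take $\xi_0=1$. Then
\[
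\Phi(\vct\xi)=2n+\sum_{i=1}^n(\xi_i-1/\xi_i)^2+\sum_{\{i,j,l\}}(1+\xi_i+\xi_j+\xi_l)^2 .
\]
Reading $+1$ as true gives the first claim. In the unsatisfiable case, the signs $\sigma_i$ of the $\xi_i$ violate some clause, and there $|1+\sigma_i+\sigma_j+\sigma_l|\ge2$. Since $|\xi_i-1/\xi_i|\ge|\xi_i-\sigma_i|$, four of the squared quantities have absolute values that sum to at least $2$. Their squares sum to at least $1$.
\end{proof}

Fix the parameters
\begin{equation}
\gamma=m^{-3},\quad\eta=m^{-5},\quad\eta_0=m^{-16},\quad\tau=\sqrt{\gamma\eta}=m^{-4},\quad\rho=\sqrt{1-\eta_0}.
\end{equation}
Let $\cI$ consist of an index $o$ and three indices $e_1,e_2,e_3$ for each $e$. Let $\cJ$ consist of $n+1$ further indices, so that $|\cI|+|\cJ|\le4m$. Define a symmetric matrix $\mtx A$ on $\cI$ by
\begin{equation}
\vct z^\top\mtx A\vct z=z_o^2+\sum_e\bigl(\eta z_{e_1}^2+z_{e_2}^2+(z_{e_3}-z_{e_1})^2\bigr).
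\label{eq:A}
\end{equation}
Define an injective linear map $\vct\xi\mapsto\vct y(\vct\xi)\in\R^{\cI}$ by
\[
y_o=\xi_0,\qquad y_{e_1}=y_{e_3}=\mu_e(\vct\xi),\qquad y_{e_2}=\tau\nu_e(\vct\xi),
\]
and call its range $\mathcal N$. When $\max_i|\xi_i|=1$,
\begin{equation}
\|\vct y(\vct\xi)\|_{\mtx A}^2=\xi_0^2+\eta\sum_e(\mu_e^2+\gamma\nu_e^2)=\xi_0^2+O(m^{-4})\le2 .
\label{eq:ynorm}
\end{equation}
Let the columns of $\mtx Q$ be an $\mtx A$-orthonormal basis of $\mathcal N$, obtained by the Gram--Schmidt process and indexed by $\cJ$. Set
\begin{equation}
\mtx B=\rho\mtx A\mtx Q,\qquad
\mtx\Sigma=\begin{bmatrix}\mtx A&-\mtx B\\-\mtx B^\top&\mtx I\end{bmatrix},\qquad
F_0=m\log\eta+\log\eta_0 .
\end{equation}
The eigenvalues of $\mtx A$ lie in $[\eta/3,3]$. Those of $\mtx\Sigma$ relative to $\diag(\mtx A,\mtx I)$ are $1$ and $1\pm\rho$. Since $1-\rho\ge\eta_0/2$,
\begin{equation}
\tfrac16m^{-21}\mtx I\preceq\mtx\Sigma\preceq6\mtx I .
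\label{eq:Sigma}
\end{equation}

Arrange $\cI\cup\cJ$ in a tree with root $o$. The children of $o$ are the indices $e_1$ and the elements of $\cJ$. The children of $e_1$ are $e_2$ and $e_3$. The next two lemmas are proved in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:yes}
If the instance is satisfiable, there is a real $\mtx T\succ0$ supported on this tree, with off-diagonal entries of magnitude at most $2$ and $\|\mtx T^{-1}\|=O(m^{17})$, such that
\[
F_{\mtx\Sigma}(\mtx T^{-1})\le F_0+2n\gamma+o(\gamma).
\]
\end{lemma}

\begin{lemma}\label{lem:no}
Suppose that the instance is unsatisfiable. Let $\mtx Y\succ0$ be a real matrix on $\cI\cup\cJ$ such that
\begin{equation}
|Y_{ij}Y_{i'j'}-Y_{ij'}Y_{i'j}|\le m^{-58}\|\mtx Y\|^2
\label{eq:minor}
\end{equation}
in each of the following cases: (a) $i,i'\in\cI$ and $j,j'\in\cJ$; (b) $(i,i',j)=(e_1,e_2,e_3)$ for some $e$, and $j'\in\cJ$. Then
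\[
F_{\mtx\Sigma}(\mtx Y)\ge F_0+(2n+1)\gamma-o(\gamma).
\]
\end{lemma}

\subsection{Embedding in the Toeplitz Likelihood}

Index the coordinates by the integers $|j|\le(P-1)/2$, and put
\begin{equation}
\theta_j=\pi j/P,\qquad s_{jk}=P\sin(\theta_j-\theta_k).
\label{eq:s}
\end{equation}
Let $\mtx V$ be the unitary matrix with columns $P^{-1/2}e^{\iu\theta_j}\vct v(2\theta_j)$. Complex conjugation exchanges its columns $j$ and $-j$. Therefore $\mtx V\mtx X\mtx V^{\mathrm H}$ is real whenever $\mtx X$ is real and $X_{-j,-k}=X_{jk}$.

\begin{proof}[Proof of Proposition~\ref{prop:red}]
We use Lemmas~\ref{lem:fourier} and~\ref{lem:four} from Appendix~\ref{app:aux}, which describe Toeplitz matrices and their inverses in the basis $\mtx V$.

\emph{Step 1: the sample covariance.}
Let $D=m^{60}$ and $r=\lfloor P/(4D^4)\rfloor$. Give each node of the tree an offset:
\[
o\mapsto0,\qquad e_1\mapsto eD^3,\qquad e_2\mapsto eD^3+1,\qquad e_3\mapsto eD^3+D .
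\]
The elements of $\cJ$ receive the offsets $(m+1)D^3,\ldots,(m+1)D^3+n$. All offsets are at most $D^4/4$. For $\ell=\pm1,\ldots,\pm r$, copy $\ell$ of the tree occupies the indices $\ell D^4+\operatorname{sign}(\ell)\cdot\text{offset}$.

An occupied index $j$ has $|j|\le5P/16$, so $|j-k|\le13P/16$ for every index $k$. Since $\sin(\pi t)/t$ decreases on $(0,1)$,
\begin{equation}
\tfrac12|j-k|\le|s_{jk}|\le\pi|j-k|\qquad\text{if $j$ is occupied.}
\label{eq:dist}
\end{equation}

Let $\bar{\mtx\Sigma}$ be block diagonal, equal to $\mtx\Sigma$ on each of the $2r$ copies and to the identity on the unoccupied indices. Let $\mtx W=\diag(w_j)$, where $w_j=1$ at the roots, $w_j=D^{-1}$ at the nodes of type $e_1$, and $w_j=D^{-4}$ at all other indices. Define
\begin{equation}
\mtx S_0=\mtx V\mtx W^{-1}\bar{\mtx\Sigma}\mtx W^{-1}\mtx V^{\mathrm H}.
\end{equation}
The construction is symmetric under $j\mapsto-j$, so $\mtx S_0$ is real. By \eqref{eq:Sigma}, its eigenvalues lie in $[m^{-21}/6,\,6D^8]$, and so $\kappa(\mtx S_0)\le36m^{501}$.

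Until Step~4 we take $\mtx S=\mtx S_0$. With $\mtx X=\mtx W\mtx V^{\mathrm H}\mtx C\mtx V\mtx W$,
\begin{equation}
\NLL(\mtx C)=F_{\bar{\mtx\Sigma}}(\mtx X^{-1})+P-2\log\det\mtx W .
\label{eq:change}
\end{equation}
By Lemma~\ref{lem:fourier}, $\mtx C\in\cT$ if and only if $\mtx X$ is real, positive definite, and satisfies
\begin{equation}
s_{jk}X_{jk}=b_jw_k-w_jb_k\qquad\text{for all }j,k
\label{eq:loewner}
\end{equation}
for some real vector $\vct b$.

\emph{Step 2: unsatisfiable instances.}
Let $\mtx C\in\cT$, and let $\mtx Y$ be the principal submatrix of $\mtx X^{-1}$ on one copy. For distinct indices, Lemma~\ref{lem:four} bounds the left side of \eqref{eq:minor} by $2|\chi|\,\|\mtx Y\|^2$, where
\[
\chi=\frac{s_{ii'}s_{jj'}}{s_{ij}s_{i'j'}} .
\]
If $i=i'$ or $j=j'$, the left side is zero.

In case (a), we have $|i-i'|=O(mD^3)$ and $|j-j'|\le m$, while $|i-j|$ and $|i'-j'|$ are at least $D^3/2$. In case (b), we have $|i-i'|=1$, $|i-j|=D$ and $|j-j'|\le|i'-j'|$. In both cases \eqref{eq:dist} gives $\chi=O(1/D)$, so \eqref{eq:minor} holds.

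Now apply \eqref{eq:fischer}. Each unoccupied index contributes a nonnegative term by \eqref{eq:free}, and Lemma~\ref{lem:no} applies to every copy. Hence
\begin{equation}
F_{\bar{\mtx\Sigma}}(\mtx X^{-1})\ge2r\bigl(F_0+(2n+1)\gamma-o(\gamma)\bigr).
\label{eq:lower}
\end{equation}

\emph{Step 3: satisfiable instances.}
Let $\bar{\mtx T}$ equal the matrix $\mtx T$ of Lemma~\ref{lem:yes} on each copy, and the identity on the unoccupied indices. For each occupied $j$ that is not a root, put
\[
b_j=\bar T_{j,\pa(j)}\,s_{j,\pa(j)}/w_{\pa(j)},
\]
and put $b_j=0$ otherwise. Then $b_j=O(mD^3)$ for all $j$, and $b_j=O(D^2)$ at the nodes of types $e_2$ and $e_3$.

Let $\mtx X$ have the same diagonal as $\bar{\mtx T}$, with off-diagonal entries given by \eqref{eq:loewner}. Since $s_{kj}=-s_{jk}$,
\[
\mtx X=\bar{\mtx T}+\mtx E+\mtx E^\top,\qquad
E_{jk}=\begin{cases}0,&k=j\text{ or }k=\pa(j),\\ b_jw_k/s_{jk},&\text{otherwise.}\end{cases}
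\]
We bound the absolute row and column sums of $\mtx E$ by splitting its nonzero entries into three classes.
\begin{itemize}
\item Suppose that $w_k=D^{-4}$. Then $E_{jk}=O(m/(D|j-k|))$. These entries contribute $O(m\log P/D)$ to any row or column sum.
\item Suppose that $k$ is a root or has type $e_1$, and lies in the same copy as $j$. As $k\notin\{j,\pa(j)\}$, we have $|j-k|\ge D^3/2$. If $k$ has type $e_1$, then $w_k=1/D$ and $E_{jk}=O(m/D)$. If $k$ is the root, then $j$ has type $e_2$ or $e_3$ and $E_{jk}=O(1/D)$. The contribution is $O(m^2/D)$.
\item Suppose that $k$ is a root or has type $e_1$, and that $j$ and $k$ lie in different copies $\ell$ and $\ell'$. Then $|j-k|\ge|\ell-\ell'|D^4/2$, so $E_{jk}=O(m/(D|\ell-\ell'|))$. The contribution is $O(m^2\log P/D)$.
\end{itemize}
Since $\log P\le m$, it follows that $\|\mtx E\|=O(m^3/D)$. At most $8rm$ rows of $\mtx E$ are nonzero, so $\mtx E+\mtx E^\top$ has trace norm $O(rm^4/D)$.

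For $0\le t\le1$, the matrix $\mtx X_t=\bar{\mtx T}+t(\mtx E+\mtx E^\top)$ is therefore positive definite, with $\|\mtx X_t^{-1}\|=O(m^{17})$. Moreover,
\[
\frac{d}{dt}F_{\bar{\mtx\Sigma}}(\mtx X_t^{-1})=\tr\bigl((\mtx X_t^{-1}-\mtx X_t^{-1}\bar{\mtx\Sigma}\mtx X_t^{-1})(\mtx E+\mtx E^\top)\bigr)=O(rm^{38}/D)=o(r\gamma).
\]
At $t=0$ the unoccupied indices contribute zero, so Lemma~\ref{lem:yes} gives
\begin{equation}
F_{\bar{\mtx\Sigma}}(\mtx X^{-1})\le2r\bigl(F_0+2n\gamma+o(\gamma)\bigr).
\label{eq:upper}
\end{equation}
Finally, $b_{-j}=-b_j$ and $s_{-j,-k}=-s_{jk}$, so $X_{-j,-k}=X_{jk}$. The matrix $\mtx C$ that corresponds to $\mtx X$ thus lies in $\cT_\R$.

\emph{Step 4: integer samples.}
Compute an integer matrix $\mtx\Xi$ whose entries are within $1$ of those of $P^2(P\mtx S_0)^{1/2}$, and use its columns as the samples. This takes polynomial time, because only inverse polynomial accuracy is needed and all matrices involved have polynomially bounded condition numbers. Since $D^4\le P^{2/5}$, the entries have magnitude at most $P^3$.

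We can write $\mtx\Xi=P^2(P\mtx S_0)^{1/2}(\mtx I+\mtx\Theta)$ with $\|\mtx\Theta\|=O(m^{11}P^{-3/2})=o(1/P)$. Thus $\mtx S=\mtx\Xi\mtx\Xi^\top/P$ satisfies
\[
(1-1/P)P^4\mtx S_0\preceq\mtx S\preceq(1+1/P)P^4\mtx S_0 ,
\]
and in particular $\kappa(\mtx S)\le m^{600}$.

The NLL is monotone in $\mtx S$, and multiplying both $\mtx S$ and $\mtx C$ by $t>0$ adds $P\log t$ to it. Replacing $\mtx S_0$ by $\mtx S$ therefore shifts the optimal value, over $\cT$ or over $\cT_\R$, by $4P\log P+O(1)$. Choose an integer $N_*$ within $1$ of
\[
P-2\log\det\mtx W+4P\log P+2r\bigl(F_0+2n\gamma+\gamma/4\bigr).
\]
Note that $r\gamma\ge Pm^{-243}/8$, which tends to infinity with $m$. By \eqref{eq:change}, \eqref{eq:lower} and \eqref{eq:upper}, the optimum over $\cT_\R$ is below $N_*$ in the satisfiable case. In the unsatisfiable case, the optimum over $\cT$ is at least $N_*+r\gamma\ge N_*+3P/m^{600}$.
\end{proof}

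\section{Deciding Whether the Estimate Exists}

Theorem~\ref{thm:main} concerns positive definite $\mtx S$, for which the MLE always exists. For singular $\mtx S$, existence is itself a hard question.

\begin{theorem}\label{thm:exist}
Given real samples with integer entries written in binary, it is NP-hard to distinguish between the case $\OPT=-\infty$ and the case in which the NLL attains its minimum. This holds over $\cT$ and over $\cT_\R$. In particular, deciding whether the MLE exists is coNP-hard.
\end{theorem}

\begin{proof}
The idea is to turn the question into a search for a real-rooted polynomial in a linear space. The link with unbounded likelihoods goes back to \cite{pisarenko,fuhrmann}. A related search, for a Hurwitz polynomial in a bounded affine family, was recently shown to be NP-hard by L\"ofberg \cite{lofberg} with a different construction.

We use two classical facts about a real polynomial $h(t)=\sum_{k=0}^Nh_kt^k$. If its coefficients are nonnegative and its roots are real, then Newton's inequalities give $h_k^2\ge h_{k-1}h_{k+1}$. Conversely, if all $h_k>0$ and $h_k^2>4h_{k-1}h_{k+1}$ for $0<k<N$, then $h$ has $N$ distinct negative roots \cite{kurtz}.

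\emph{Step 1: a space of polynomials.}
Take a one-in-three instance. Form a list $f_0,\ldots,f_N$ of linear forms in $\vct\xi$, with $N$ even and $f_k=\xi_0$ for every even $k$. The odd positions hold, in order,
\[
\xi_1,\ \xi_0-\xi_1,\ \ldots,\ \xi_n,\ \xi_0-\xi_n,
\]
followed by $2(\xi_i+\xi_j+\xi_l)-\xi_0$ and $3\xi_0-2(\xi_i+\xi_j+\xi_l)$ for each clause $\{i,j,l\}$.

Let $q_k=10^{-2}$ for $k=4i-2$ with $1\le i\le n$, and let $q_k=10^8$ otherwise. Define $\alpha_0=\alpha_1=1$ and $\alpha_{k+1}=\alpha_k^2/(q_k\alpha_{k-1})$. These numbers have $O(N^2)$ bits. Let $\mathcal H$ be the space of polynomials with coefficients $h_k=\alpha_kf_k(\vct\xi)$, where $\vct\xi\in\R^{n+1}$.

Suppose that the instance is satisfiable. Take $\xi_0=1$, take $\xi_i=0.999$ for the true variables, and take $\xi_i=0.001$ for the false ones. All $f_k$ lie in $[10^{-3},2]$, and
\[
\frac{h_k^2}{h_{k-1}h_{k+1}}=\frac{q_kf_k^2}{f_{k-1}f_{k+1}}\ge10\qquad(0<k<N).
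\]
So $\mathcal H$ contains a polynomial with $N$ distinct negative roots.

Conversely, suppose that a nonzero $h\in\mathcal H$ has all its roots in $(-\infty,0]$. After a change of sign, all $f_k\ge0$. Then $0\le\xi_i\le\xi_0$, so $\xi_0>0$ and we may take $\xi_0=1$. Newton's inequality at $k=4i-2$ gives $\xi_i(1-\xi_i)\le0.01$. Each $\xi_i$ is thus within $0.02$ of $0$ or $1$. Each clause sum lies in $[1/2,3/2]$, so rounding gives a satisfying assignment.

\emph{Step 2: the samples.}
Let $P=2N+1$, and identify $\vct g\in\mathbb C^P$ with the polynomial $g(z)=\sum_kg_kz^k$. Then $\vct v(\omega)^{\mathrm H}\vct g=g(e^{-\iu\omega})$. Define the injective linear map
\[
h\mapsto g_h(z)=\sum_{k=0}^Nh_k(z-1)^{2k}(z+1)^{2N-2k}=(z+1)^{2N}h\Bigl(\frac{(z-1)^2}{(z+1)^2}\Bigr).
\]
A root $t=u^2$ of $h$ gives the roots $z=(1\pm u)/(1\mp u)$ of $g_h$. These lie on the unit circle if $t\le0$, and otherwise one of them lies in the open unit disk. Take as samples an integer basis of the orthogonal complement of $\{\vct g_h:h\in\mathcal H\}$ in $\R^P$. The kernel of $\mtx S$ is the complex span of these $\vct g_h$.

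\emph{Step 3: satisfiable instances.}
By Step~1, $\ker\mtx S$ contains a real polynomial $\vct g$ with $P-1$ distinct roots $e^{-\iu\omega_k}$, which come in conjugate pairs. The matrix $\mtx C_0=\sum_k\vct v(\omega_k)\vct v(\omega_k)^{\mathrm H}$ is real and Toeplitz. Its range is $\vct g^\perp$, which contains all samples. As $t\downarrow0$, the term $\tr(\mtx S(\mtx C_0+t\mtx I)^{-1})$ stays bounded and $\log\det(\mtx C_0+t\mtx I)\to-\infty$.

\emph{Step 4: unsatisfiable instances.}
Let $\mathcal G$ be the compact set of unit vectors that are multiples of a polynomial $\prod_{k=1}^{P-1}(z-z_k)$ with all $|z_k|=1$. Suppose that some $\vct g_h\in\mathcal G$ lies in $\ker\mtx S$. Then $h$ has all its roots in $(-\infty,0]$, so it is a complex multiple of a real polynomial, which belongs to $\mathcal H$. This contradicts Step~1. Hence $\sigma=\min_{\vct g\in\mathcal G}\vct g^{\mathrm H}\mtx S\vct g>0$.

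Let $\mtx C\in\cT$ have smallest eigenvalue $\lambda_1$ and largest eigenvalue $\lambda_P$. The matrix $\mtx C-\lambda_1\mtx I$ is a combination of at most $P-1$ atoms, so its kernel contains an element of $\mathcal G$. Therefore
\[
\NLL(\mtx C)\ge\sigma/\lambda_1+(P-1)\log\lambda_1+\log\lambda_P .
\]
The sublevel sets are compact, and the minimum is attained over $\cT$ and over $\cT_\R$.
\end{proof}

\section{Spurious Minima under Overparameterization}

Busbib and Wiesel \cite{bw} showed that the Carath\'eodory parameterization adds no stationary points. It also removes no local minima, and there can be exponentially many of them.

\begin{theorem}\label{thm:minima}
For every $P\ge4$ and every $g>0$, there is a Hermitian $\mtx S\succ0$ for which the NLL has at least $2^{\lfloor P/4\rfloor}-1$ local minima over $\cT$ with values at least $\OPT+g$. For every $K\ge P$, each of them is the covariance of a local minimum of $L(\vct a,\vct\omega)$.
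\end{theorem}

\begin{proof}
We realize the tridiagonal covariance model as a limit of rescaled Toeplitz models. The tridiagonal model is known to be multimodal in dimension four \cite{drton}, and we give an explicit example with the properties we need.

Call a compact set a \emph{well} of a continuous function if the minimum over the set is strictly smaller than the minimum over its boundary. A well contains a local minimum, and it remains a well under small uniform perturbations of the function.

\emph{Step 1: the tridiagonal limit.}
Let $\mtx\Gamma$ be the invertible matrix whose row $j$, for $0\le j<P$, holds the coefficients of $(-\iu)^j(z-1)^j(z+1)^{P-1-j}$. For $\omega\in(-\pi,\pi)$, the vector $\mtx\Gamma\vct v(\omega)$ is proportional to $(1,t,\ldots,t^{P-1})^\top$ with $t=\tan(\omega/2)$. Thus $\mtx C\mapsto\mtx\Gamma\mtx C\mtx\Gamma^{\mathrm H}$ sends Hermitian Toeplitz matrices to real Hankel matrices. It is a bijection, since both spaces have dimension $2P-1$.

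Let $\mtx\Gamma_\epsilon=\diag(\epsilon^{j^2})\mtx\Gamma$ for $\epsilon>0$. Since $j^2+k^2=\lceil(j+k)^2/2\rceil+\lfloor(j-k)^2/2\rfloor$, there are linear coordinates $\vct\phi\in\R^{2P-1}$ on the Toeplitz space in which
\[
\mtx\Gamma_\epsilon\mtx C\mtx\Gamma_\epsilon^{\mathrm H}=\mtx X_\epsilon(\vct\phi):=\bigl[\epsilon^{\lfloor(j-k)^2/2\rfloor}\phi_{j+k}\bigr]_{j,k}.
\]
At $\epsilon=0$, the right side is a general real symmetric tridiagonal matrix.

Given a real $\mtx\Omega\succ0$, define $\mtx S$ by $\mtx\Gamma_\epsilon\mtx S\mtx\Gamma_\epsilon^{\mathrm H}=\mtx\Omega$. Up to a constant, the NLL equals $F_{\mtx\Omega}(\mtx X_\epsilon(\vct\phi)^{-1})$. As $\epsilon\to0$, this converges to the tridiagonal objective, uniformly on compact sets where $\mtx X_0(\vct\phi)\succ0$. It therefore suffices to find $2^{\lfloor P/4\rfloor}$ disjoint wells of the tridiagonal objective, one of which has a minimum lower than all the others by at least $g+1$. We use the coordinates of Section~\ref{sec:tree} on the path rooted at $0$.

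\emph{Step 2: dimension four.}
Let $\alpha=1/100$ and $\beta=\alpha e^{-g-1}/16$. Let $\mtx\Omega_4\succ0$ be the matrix of the form
\[
q(\vct z)=(z_2-z_0)^2+(z_3-z_1)^2+\alpha(z_0+z_1)^2+\beta(z_0-z_1)^2 .
\]
We have $q(\vct u_1)\ge t_2^2+(1-t_2t_3)^2$, $q(\vct u_2)=t_3^2+1$ and $q(\vct u_3)=1$. By the Cauchy--Schwarz inequality, their product is at least $1$. So \eqref{eq:tree} shows that the objective is at least $\log q(\vct u_0)$, where $\vct u_0=(1,t_1,t_1t_2,t_1t_2t_3)$. In particular, it is nonnegative when $t_1=0$, and it is at least $\log\alpha$ when $t_1>0$.

With optimal pivots, the slopes $(1,1,1)$ give a value at most $\log(16\alpha)<-1$. The slopes $(-1,-1,-1)$ give a value at most $\log(16\beta)=\log\alpha-g-1$. The compact set on which the objective is at most $-1$ therefore splits into two wells, according to the sign of $t_1$. Their minima differ by at least $g+1$.

\emph{Step 3: products of wells.}
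Let $\mtx\Omega$ be block diagonal, with $\lfloor P/4\rfloor$ blocks $\mtx\Omega_4$ and the remaining blocks equal to the scalar $1$. Call the slopes between consecutive blocks \emph{links}. By the identity in \eqref{eq:tree}, the objective is at least the sum of the block objectives, with equality exactly when all links vanish.

Choose one of the two wells for each block $\mtx\Omega_4$, a fixed well for each scalar block, and the interval $[-1,1]$ for each link. The product of these sets is a well, and its minimum is the sum of the block minima. This gives the required wells.

Finally, every $\mtx C\in\cT$ is a positive combination of $K$ atoms for each $K\ge P$, since atoms can be repeated. The covariance depends continuously on the parameters. Any such representation of a local minimum of the NLL is therefore a local minimum of $L$.
\end{proof}

\section{Discussion and Future Work}

Unless $\mathsf P=\mathsf{NP}$, the Toeplitz MLE cannot be computed in polynomial time, nor approximated substantially better than by white noise in the worst case. This applies to every algorithm and every parameterization. Assumptions on the data, such as those in \cite{zur,bw}, are therefore necessary for global guarantees, and a mild bound on the condition number is not enough.

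These are worst-case results. The hard inputs are not typical samples from a stationary Gaussian process, so there is no conflict with the good behavior reported on such samples. The exponents in Proposition~\ref{prop:red} are large and were not optimized. The inputs in Theorems~\ref{thm:exist} and~\ref{thm:minima} have no polynomial bound on their dynamic range. We leave open whether hardness persists when $\kappa(\mtx S)$ is bounded by a constant, and whether an error $\epsilon P$ is achievable in polynomial time for fixed $\epsilon$ and fixed $\kappa(\mtx S)$.

\appendices

\section{Auxiliary Lemmas}\label{app:aux}

The first two lemmas are forms of classical facts on displacement structure \cite{kkm,heinig}. We prove them in our normalization, with $P$ odd and $s_{jk}$ as in \eqref{eq:s}.

\begin{lemma}\label{lem:fourier}
A matrix $\mtx C$ is Hermitian Toeplitz if and only if $\mtx H=\mtx V^{\mathrm H}\mtx C\mtx V$ is real symmetric and $s_{jk}H_{jk}=\beta_j-\beta_k$ for some real vector $\vct\beta$.
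\end{lemma}

\begin{proof}
Let $\omega$ lie off the Fourier grid. Summing a geometric series gives
\[
\bigl(\mtx V^{\mathrm H}\vct v(\omega)\bigr)_j=\frac{e^{\iu(P-1)\omega/2}\sin(P\omega/2)}{\sqrt P\,\sin(\omega/2-\theta_j)} .
\]
For the atom at $\omega$, it follows that
\[
H_{jk}=\frac{\sin^2(P\omega/2)}{P\sin(\omega/2-\theta_j)\sin(\omega/2-\theta_k)} .
\]
This has the stated form with $\beta_j=\sin^2(P\omega/2)\cot(\omega/2-\theta_j)$. Such atoms span the Hermitian Toeplitz matrices, which proves one direction. A matrix of the stated form is determined by its diagonal and by $\vct\beta$ modulo constants. These matrices therefore form a space of dimension at most $2P-1$, which proves the converse.
\end{proof}

\begin{lemma}\label{lem:four}
Let $\mtx X$ be real, symmetric and invertible, and suppose that it satisfies \eqref{eq:loewner}. Let $\mtx Y=\mtx X^{-1}$. For distinct $i,i',j,j'$ and $\chi=s_{ii'}s_{jj'}/(s_{ij}s_{i'j'})$,
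\[
Y_{ij}Y_{i'j'}-Y_{ij'}Y_{i'j}=\chi\,\bigl(Y_{ii'}Y_{jj'}-Y_{ij'}Y_{i'j}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mtx\Lambda=\diag(\tan\theta_j)$, and note that $s_{jk}=P\cos\theta_j\cos\theta_k(\tan\theta_j-\tan\theta_k)$. By \eqref{eq:loewner}, $\mtx\Lambda\mtx X-\mtx X\mtx\Lambda$ has rank at most two. So does
\[
\mtx\Lambda\mtx Y-\mtx Y\mtx\Lambda=-\mtx Y(\mtx\Lambda\mtx X-\mtx X\mtx\Lambda)\mtx Y .
\]
Thus the skew-symmetric matrix $[s_{jk}Y_{jk}]$ has rank at most two, and its $4\times4$ Pfaffians vanish:
\[
s_{ii'}s_{jj'}Y_{ii'}Y_{jj'}-s_{ij}s_{i'j'}Y_{ij}Y_{i'j'}+s_{ij'}s_{i'j}Y_{ij'}Y_{i'j}=0 .
\]
The matrix $[s_{jk}]$ also has rank two, so $s_{ij'}s_{i'j}=(1-\chi)s_{ij}s_{i'j'}$. Substitute this and divide by $s_{ij}s_{i'j'}$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let
\[
\mtx\Sigma=\begin{bmatrix}\mtx A&-\mtx B\\-\mtx B^\top&\mtx I\end{bmatrix},\qquad
\mtx Y=\begin{bmatrix}\mtx Y_1&\vct y\vct c^\top\\\vct c\vct y^\top&\mtx Y_2\end{bmatrix}
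\]
be any real positive definite matrices of these forms, with $\vct y\ne\vct0$. Let $\mtx Z=\mtx Y_1-(\vct c^\top\mtx Y_2^{-1}\vct c)\,\vct y\vct y^\top$. Then $\mtx Z\succ0$ and
\[
F_{\mtx\Sigma}(\mtx Y)\ge F_{\mtx A}(\mtx Z)+\log\Bigl(1-\frac{\|\mtx B^\top\vct y\|^2}{\vct y^\top\mtx A\vct y}\Bigr).
\]
\end{lemma}

\begin{proof}
The matrix $\mtx Z$ is a Schur complement, so $\mtx Z\succ0$ and $\det\mtx Y=\det\mtx Z\det\mtx Y_2$. Put $\alpha=\vct y^\top\mtx A\vct y$, $\vct w=\mtx B^\top\vct y$ and $\vct u=\mtx Y_2^{-1}\vct c$. Expanding the trace gives $\tr(\mtx\Sigma\mtx Y)=\tr(\mtx A\mtx Z)+\tr(\mtx H\mtx Y_2)$, where
\[
\mtx H=\mtx I+\alpha\vct u\vct u^\top-\vct u\vct w^\top-\vct w\vct u^\top
=\mtx I-\frac{\vct w\vct w^\top}{\alpha}+\alpha\Bigl(\vct u-\frac{\vct w}{\alpha}\Bigr)\Bigl(\vct u-\frac{\vct w}{\alpha}\Bigr)^{\!\top}.
\]
Since $\mtx A\succ\mtx B\mtx B^\top$, we have $\|\vct w\|^2<\alpha$. Hence $\mtx H\succ0$ and $\det\mtx H\ge1-\|\vct w\|^2/\alpha$. Finally, $F_{\mtx\Sigma}(\mtx Y)=F_{\mtx A}(\mtx Z)+F_{\mtx H}(\mtx Y_2)$, and \eqref{eq:free} bounds the last term.
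\end{proof}

\section{Proofs of Lemmas~\ref{lem:yes} and~\ref{lem:no}}\label{app:gadget}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Take $\vct\xi$ from Lemma~\ref{lem:phi} and let $\vct y=\vct y(\vct\xi)$. Choose the slopes
\[
t_{e_1}=\mu_e(\vct\xi),\qquad t_{e_2}=\tau\nu_e(\vct\xi)/\mu_e(\vct\xi),\qquad t_{e_3}=1,\qquad t_j=(\mtx B^\top\vct y)_j\quad(j\in\cJ),
\]
and the pivots $d_i=\vct u_i^\top\mtx\Sigma\vct u_i$. Then $\vct u_o=(\vct y,\mtx B^\top\vct y)$. Since $\vct y\in\mathcal N$, we have $\|\mtx B^\top\vct y\|^2=\rho^2\|\vct y\|_{\mtx A}^2$. By \eqref{eq:A} and \eqref{eq:ynorm},
\[
d_o=\eta_0\|\vct y\|_{\mtx A}^2=\eta_0\bigl(1+O(m^{-4})\bigr),\qquad
d_{e_1}=\eta+t_{e_2}^2=\eta\bigl(1+\gamma(\nu_e/\mu_e)^2\bigr),
\]
and all other pivots equal $1$. Now \eqref{eq:tree} gives
\[
F_{\mtx\Sigma}(\mtx T^{-1})=\sum_i\log d_i\le F_0+\gamma\Phi(\vct\xi)+O(m^{-4})=F_0+2n\gamma+o(\gamma).
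\]
All slopes have magnitude at most $2$ and all pivots lie in $[\eta_0,1]$. This bounds the off-diagonal entries of $\mtx T$. It also gives $\|\mtx T^{-1}\|\le\sum_i\|\vct u_i\|^2/d_i=O(m/\eta_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
The claimed lower bound is negative, so we may assume that $F_{\mtx\Sigma}(\mtx Y)\le0$.

\emph{Step 1: making the minors vanish.}
By \eqref{eq:free},
\[
0\ge F_{\mtx\Sigma}(\mtx Y)=\tfrac12\tr(\mtx\Sigma\mtx Y)+F_{\mtx\Sigma/2}(\mtx Y)\ge\tfrac12\tr(\mtx\Sigma\mtx Y)+\log\det(\mtx\Sigma/2).
\]
With \eqref{eq:Sigma}, this gives $\tr(\mtx\Sigma\mtx Y)=O(m\log m)$ and $\|\mtx Y\|\le m^{23}$. The minors in \eqref{eq:minor} are therefore at most $\zeta^2$ in magnitude, where $\zeta=m^{-6}$.

We perturb $\mtx Y$ so that its block $\mtx Y_{\cI\cJ}$ equals $\vct y\vct c^\top$ with $\vct y\ne\vct0$, and so that
\begin{equation}
\det\begin{bmatrix}Y_{e_1e_3}&y_{e_1}\\Y_{e_2e_3}&y_{e_2}\end{bmatrix}=0\qquad\text{for every }e.
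\label{eq:exact}
\end{equation}
If all entries of $\mtx Y_{\cI\cJ}$ have magnitude at most $\zeta$, take $\vct c=\vct0$ and let $\vct y$ be the unit vector at $o$.

Otherwise, let $(i_*,j_*)$ be the position of an entry of largest magnitude. Put $y_i=Y_{ij_*}$ and $c_j=Y_{i_*j}/Y_{i_*j_*}$. Then $|c_j|\le1$, and case (a) of \eqref{eq:minor} gives $|Y_{ij}-y_ic_j|\le\zeta$. By case (b), each matrix in \eqref{eq:exact} has a singular value at most $\zeta$. It can thus be made singular by changing its entries by at most $\zeta$. These changes involve disjoint entries for different $e$. They leave $\vct y\ne\vct0$, because $|y_{i_*}|>\zeta$, and they change each entry of $\vct y\vct c^\top$ by at most $\zeta$.

In both cases we obtain a symmetric perturbation $\mtx\Delta$ with entries of magnitude at most $2\zeta$, so $\|\mtx\Delta\|=O(m^{-5})$. The matrix $\mtx Y'=\mtx Y+\mtx\Delta+\|\mtx\Delta\|\mtx I$ has the required off-diagonal entries. Since $\mtx Y'\succeq\mtx Y$,
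\[
F_{\mtx\Sigma}(\mtx Y')\le F_{\mtx\Sigma}(\mtx Y)+2\|\mtx\Delta\|\tr\mtx\Sigma=F_{\mtx\Sigma}(\mtx Y)+O(m^{-4}).
\]
The error is $o(\gamma)$, so we may replace $\mtx Y$ by $\mtx Y'$.

\emph{Step 2: a lower bound that depends only on $\vct y$.}
Let $\vartheta$ be the angle between $\vct y$ and $\mathcal N$ in the inner product defined by $\mtx A$. Then $\|\mtx B^\top\vct y\|^2=\rho^2\cos^2\vartheta\,\|\vct y\|_{\mtx A}^2$, and Lemma~\ref{lem:couple} gives
\[
F_{\mtx\Sigma}(\mtx Y)\ge F_{\mtx A}(\mtx Z)+\log(\eta_0+\rho^2\sin^2\vartheta).
\]
The matrix $\mtx A$ is block diagonal. It has the block $1$ at $o$, and on each triple $(e_1,e_2,e_3)$ it has the block
\[
\mtx G=\begin{bmatrix}1+\eta&0&-1\\0&1&0\\-1&0&1\end{bmatrix},\qquad\det\mtx G=\eta .
\]
By \eqref{eq:fischer} and \eqref{eq:free}, $F_{\mtx A}(\mtx Z)\ge\sum_eF_{\mtx G}(\mtx Z_e)$, where $\mtx Z_e$ is the block of $\mtx Z$ on the triple.

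Suppose that $(y_{e_1},y_{e_2})\ne\vct0$. The matrix $\mtx Z$ differs from $\mtx Y_{\cI\cI}$ by a multiple of $\vct y\vct y^\top$. So \eqref{eq:exact} shows that $(Z_{e_1e_3},Z_{e_2e_3})$ is a multiple of $(y_{e_1},y_{e_2})$. Apply Lemma~\ref{lem:couple} to $\mtx G$ and $\mtx Z_e$, split as $\{e_1,e_2\}$ and $\{e_3\}$, and then apply \eqref{eq:free}. This gives
\[
F_{\mtx G}(\mtx Z_e)\ge\log(1+\eta)+\log\frac{\eta y_{e_1}^2+y_{e_2}^2}{(1+\eta)y_{e_1}^2+y_{e_2}^2}=\log\eta+\log(1+\psi_e),
\]
where
\[
\psi_e=\frac{y_{e_2}^2}{\eta\bigl((1+\eta)y_{e_1}^2+y_{e_2}^2\bigr)} .
\]
If $(y_{e_1},y_{e_2})=\vct0$, then \eqref{eq:free} gives the same final bound with $\psi_e=0$. Summing these bounds,
\[
F_{\mtx\Sigma}(\mtx Y)\ge F_0+\log(1+\Psi),\qquad\Psi=\frac{\rho^2\sin^2\vartheta}{\eta_0}+\sum_e\psi_e .
\]
We have $2n+1\le2m$, and $\log(1+t)=t-o(\gamma)$ for $0\le t\le2m\gamma$. It therefore suffices to assume that $\Psi\le2m\gamma$ and to prove that $\Psi\ge(2n+1)\gamma-o(\gamma)$.

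\emph{Step 3: recovering $\Phi$.}
The assumption gives $\tan^2\vartheta\le\eta_0/2$. Let $\vct y(\vct\xi)\ne\vct0$ be the $\mtx A$-orthogonal projection of $\vct y$ onto $\mathcal N$. Since $\Psi$ is invariant under scaling of $\vct y$, we may assume that $\max_i|\xi_i|=1$. By \eqref{eq:ynorm}, $\|\vct y-\vct y(\vct\xi)\|_{\mtx A}^2\le\eta_0$.

Put $\mu_e'=y_{e_1}$ and $\nu_e'=y_{e_2}/\tau$. By \eqref{eq:A},
\begin{equation}
|\mu_e'-\mu_e(\vct\xi)|\le\sqrt{\eta_0/\eta}\le m^{-4},\qquad|\nu_e'-\nu_e(\vct\xi)|\le\sqrt{\eta_0}/\tau=m^{-4}.
\label{eq:close}
\end{equation}
Unless both $\mu_e'$ and $\nu_e'$ vanish,
\[
\psi_e=\frac{\gamma\,(\nu_e')^2}{(1+\eta)(\mu_e')^2+\gamma\eta\,(\nu_e')^2}\le2m\gamma .
\]
Hence $|\nu_e'|\le2\sqrt m\,|\mu_e'|$ for every $e$.

We combine this inequality with \eqref{eq:close}. Some coordinate of $\vct\xi$ has magnitude $1$, so the pairs $(\xi_i,\xi_0)$ give $|\xi_0|\ge1/(3\sqrt m)$. The pairs $(\xi_0,\xi_i)$ then give $|\xi_i|\ge1/(7m)$ for all $i$. Thus $|\mu_e(\vct\xi)|\ge1/(7m)$ and $\mu_e'\ne0$. The ratio $q_e=\nu_e'/\mu_e'$ satisfies $|q_e|\le2\sqrt m$ and
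\[
\Bigl|\frac{\nu_e(\vct\xi)}{\mu_e(\vct\xi)}-q_e\Bigr|=\frac{|(\nu_e(\vct\xi)-\nu_e')-q_e(\mu_e(\vct\xi)-\mu_e')|}{|\mu_e(\vct\xi)|}=O(m^{-5/2}).
\]
It follows that
\[
\frac{\psi_e}{\gamma}=\frac{q_e^2}{1+\eta+\gamma\eta q_e^2}=\Bigl(\frac{\nu_e(\vct\xi)}{\mu_e(\vct\xi)}\Bigr)^2+O(m^{-2}).
\]
Summing over the $m$ values of $e$ and using Lemma~\ref{lem:phi},
\[
\Psi\ge\gamma\bigl(\Phi(\vct\xi)-O(1/m)\bigr)\ge(2n+1)\gamma-o(\gamma).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{anderson}
T.~W. Anderson, ``Asymptotically efficient estimation of covariance matrices with linear structure,'' \emph{Ann. Statist.}, vol.~1, pp.~135--141, 1973.

\bibitem{burg}
J.~P. Burg, D.~G. Luenberger, and D.~L. Wenger, ``Estimation of structured covariance matrices,'' \emph{Proc. IEEE}, vol.~70, pp.~963--974, 1982.

\bibitem{miller}
M.~I. Miller and D.~L. Snyder, ``The role of likelihood and entropy in incomplete-data problems: Applications to estimating point-process intensities and Toeplitz constrained covariances,'' \emph{Proc. IEEE}, vol.~75, pp.~892--907, 1987.

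\bibitem{atom}
A.~Aubry, P.~Babu, A.~De~Maio, and M.~Rosamilia, ``Advanced methods for MLE of Toeplitz structured covariance matrices with applications to radar problems,'' \emph{IEEE Trans. Inf. Theory}, 2024. Preprint arXiv:2307.03923.

\bibitem{cederberg}
D.~Cederberg, ``Toeplitz covariance estimation with applications to MUSIC,'' \emph{Signal Process.}, 2024.

\bibitem{boeck}
B.~B\"ock \emph{et al.}, ``Gohberg-Semencul estimation of Toeplitz structured covariance matrices and their inverses,'' arXiv:2311.14995, 2023.

\bibitem{zur}
P.~Zwiernik, C.~Uhler, and D.~Richards, ``Maximum likelihood estimation for linear Gaussian covariance models,'' \emph{J. Roy. Statist. Soc. B}, vol.~79, pp.~1269--1292, 2017.

\bibitem{bw}
D.~Busbib and A.~Wiesel, ``The optimization landscape of Carath\'eodory decomposition of Toeplitz covariances,'' arXiv:2511.01605, 2025.

\bibitem{stz}
B.~Sturmfels, S.~Timme, and P.~Zwiernik, ``Estimating linear covariance models with numerical nonlinear algebra,'' \emph{Algebraic Statistics}, vol.~11, pp.~31--52, 2020.

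\bibitem{tosh}
C.~Tosh and S.~Dasgupta, ``Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~175, pp.~1--11, 2018.

\bibitem{kkm}
T.~Kailath, S.-Y. Kung, and M.~Morf, ``Displacement ranks of matrices and linear equations,'' \emph{J. Math. Anal. Appl.}, vol.~68, pp.~395--407, 1979.

\bibitem{heinig}
G.~Heinig and K.~Rost, \emph{Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser, 1984.

\bibitem{fuhrmann}
D.~R. Fuhrmann and M.~I. Miller, ``On the existence of positive-definite maximum-likelihood estimates of structured covariance matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, pp.~722--729, 1988.

\bibitem{schaefer}
T.~J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. 10th ACM Symp. Theory of Computing}, 1978, pp.~216--226.

\bibitem{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, pp.~512--530, 2001.

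\bibitem{pisarenko}
V.~F. Pisarenko, ``The retrieval of harmonics from a covariance function,'' \emph{Geophys. J. Roy. Astron. Soc.}, vol.~33, pp.~347--366, 1973.

\bibitem{lofberg}
J.~L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886, 2026.

\bibitem{kurtz}
D.~C. Kurtz, ``A sufficient condition for all the roots of a polynomial to be real,'' \emph{Amer. Math. Monthly}, vol.~99, pp.~259--263, 1992.

\bibitem{drton}
M.~Drton and T.~S. Richardson, ``Multimodality of the likelihood in the bivariate seemingly unrelated regressions model,'' \emph{Biometrika}, vol.~91, pp.~383--392, 2004.

\end{thebibliography}
\end{document}
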